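# Extreme Clustering Without Separability: Optimal Purity and the Power of Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Online hierarchical algorithms such as PERCH reach perfect dendrogram purity when some distance threshold separates all within-cluster pairs from all other pairs. This paper determines what can be guaranteed when a given threshold does so badly, with a pairwise F1 score $\rho$ that may be close to zero. We introduce ROOST, a randomized online algorithm that takes the threshold as input and performs $O(\log N)$ expected tree rotations per point. On every dataset and in every fixed arrival order, its expected purity is $\Omega(\rho^3)$, whatever the number and sizes of the clusters. The exponent is optimal, even offline and in Euclidean space. Rotations are necessary to reach it: for fixed small $\rho$, the best guarantee with $o(\log N)$ rotations per point is $\Theta(\rho^4)$, the same as with none. We also show that the best guarantee for the pairwise F1 of a flat clustering is $\Theta(\rho^2)$, and that withholding the threshold can cost a nearly logarithmic factor in purity.

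## 1 Introduction

Applications such as entity resolution and the organization of image collections require clustering a large number of points, $N$, into a large number of clusters, $K$. Kobren, Monath, Krishnamurthy and McCallum [13] call this *extreme clustering*. Their algorithm, PERCH, inserts points into a tree one at a time and repairs greedy mistakes with *rotations*. They prove that the tree has perfect *dendrogram purity* if the data is *separable*, meaning that every within-cluster distance is smaller than every between-cluster distance.

As they point out, real data is not separable. It is not even close: the purities reported for PERCH on large datasets range from 0.07 to 0.53. This leaves two questions. How much purity can be guaranteed when distances are only weakly related to the true clusters? And do rotations still help?

This paper answers both. We measure the data by the pairwise F1 score $\rho$ of the rule that declares two points to be in the same cluster when their distance is at most a given threshold. Separability is the case $\rho=1$. When $\rho$ is small, the rule may be wrong on most of the pairs it accepts and may miss most true pairs, and its errors may be placed adversarially.

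We obtain the following worst-case bounds for small $\rho$. The guarantees hold in expectation, and their constants do not depend on $N$, $K$, the dimension or the cluster sizes.

| Measure | Achievable | Cannot be exceeded in the worst case |
|---|---|---|
| Dendrogram purity | $\Omega(\rho^3)$ online, with $O(\log N)$ rotations per point | $O(\rho^3\log^{5/2}(1/\rho))$, even offline |
| Dendrogram purity | $\Omega(\rho^4)$ online, with no rotations | $O(\rho^4)$ online, with $o(\log N)$ rotations per point |
| Pairwise F1 of a flat clustering | $\Omega(\rho^2)$ offline | $O(\rho^2)$ |

Thus logarithmically many rotations give an online algorithm the optimal offline exponent, while fewer give nothing beyond a constant factor. Both of our online algorithms have purity 1 when $\rho=1$.

Unlike PERCH, our algorithms need the threshold. We prove that some such information is necessary: without it, purity can be forced down to $O(\log\log N/\log N)$ even as $\rho\to1$. Our cost measure is the number of rotations. We do not bound the time spent searching for neighbors.

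## 2 The Clustering Problem

A dataset $X$ consists of $N$ points with a symmetric distance. An unknown ground truth $\mathcal C^\star$ partitions $X$. We write $C^\star(x)$ for the cluster of $x$, and $\mathcal P^\star$ for the set of unordered pairs of distinct points that share a cluster. These are the *true pairs*.

A *cluster tree* $\mathcal T$ is a rooted binary tree with leaf set $X$. We identify each node with the set of leaves below it, and write $\mathrm{LCA}(x,y)$ for the smallest node containing $x$ and $y$.

**Definition 1 (Dendrogram purity [12, 13]).** The *score* of a set $C\subseteq X$ and the *dendrogram purity* of $\mathcal T$ are
$$
W(\mathcal T,C)=\sum_{\{x,y\}\subseteq C}\frac{|\mathrm{LCA}(x,y)\cap C|}{|\mathrm{LCA}(x,y)|},
\qquad
\mathrm{DP}(\mathcal T)=\frac1{|\mathcal P^\star|}\sum_{C\in\mathcal C^\star}W(\mathcal T,C).
$$

We call the term of a true pair its *purity*. The score does not decrease when $C$ is enlarged. Nor does it decrease when $\mathcal T$ is *restricted* to a superset of $C$, by deleting the other leaves and suppressing nodes with one child.

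**Definition 2 (Quality of a threshold).** Two distinct points are *neighbors* at threshold $\tau$ if their distance is at most $\tau$. Let $E$ be the set of neighboring pairs and let $H=E\cap\mathcal P^\star$. The *precision*, *recall* and *F1 score* of $\tau$ are
$$
p=\frac{|H|}{|E|},\qquad r=\frac{|H|}{|\mathcal P^\star|},\qquad \rho=\frac{2|H|}{|E|+|\mathcal P^\star|}.
$$

We assume $H\neq\emptyset$. Since $\rho$ is the harmonic mean of $p$ and $r$, we have $pr\ge\rho^2$ and $p\ge\rho/2$.

Our algorithms use only the graph $(X,E)$ and do not know $p$, $r$ or $K$. They therefore also apply to the output of any symmetric pairwise classifier. All of our lower bounds use Euclidean distances.

**Definition 3 (Online tree construction).** An online algorithm receives the points one at a time. It adds each point with one `Split`, which makes the new leaf the sibling of an existing node. It may then perform any number of `Rotate` operations, each of which swaps a node with its aunt.

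PERCH only splits leaves. We allow a `Split` at any node, so that an algorithm without rotations may place each point anywhere but can never change its mind. The data, ground truth and arrival order are fixed before the algorithm makes its random choices. Our online algorithms do not know $N$, so their guarantees apply to every prefix of the input, with the $p$ and $r$ of that prefix.

## 3 Tree Construction

We first derive a greedy algorithm and then add one non-greedy step.

### 3.1 Preliminaries

Write $\deg(x)$ for the number of neighbors of $x$. Write $\deg^-(x)$ and $\deg^+(x)$ for the numbers that arrive before and after $x$.

The following identity is Dasgupta's computation of the cost of a clique [11].

**Fact 1.** *If $A$ is a node, $C\subseteq X$ and $k=|A\cap C|$, then*
$$\sum_{\{x,y\}\subseteq A\cap C}|\mathrm{LCA}(x,y)\cap C|=\frac{k^3-k}{3}.$$

*Proof.* The claim is trivial at a leaf. If the children of $A$ contain $k_1$ and $k_2$ points of $C$, the pairs with least common ancestor $A$ contribute $k_1k_2k=(k^3-k_1^3-k_2^3)/3$. Induction finishes the proof. ∎

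In particular, a node $A$ with $k$ points from one true cluster earns total purity at least $(k^3-k)/(3|A|)$, however it is arranged inside. The identity also gives an upper bound. Let $\mathcal A_a$ be the partition of $X$ into the maximal nodes of size at most $a$.

**Fact 2.** *With $a$ ranging over the powers of two in $[2,2N)$,*
$$
W(\mathcal T,C)\le\sum_a\frac1a\sum_{A\in\mathcal A_a}\left(|A\cap C|^3-|A\cap C|\right).
$$

*Proof.* A pair with $a/2<|\mathrm{LCA}(x,y)|\le a$ lies in one part of $\mathcal A_a$, and its term is at most $(2/a)|\mathrm{LCA}(x,y)\cap C|$. Apply Fact 1 to each part. ∎

### 3.2 The Greedy Algorithm

On arrival, each point $x$ draws an independent uniform *rank* $w_x\in[0,1]$. It is a *host* if $w_x\le1/2$ and a *guest* otherwise. An arriving guest attaches to the lowest-ranked host among its earlier neighbors, if there is one.

Each host owns a *cell*, consisting of itself and the guests attached to it. An unattached guest owns a cell containing only itself.

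Each point also has a *label*. It copies the label of its first earlier neighbor, or takes a new label if it has none. A *block* is the union of the cells whose owners have a given label.

The algorithm keeps every cell and every block as a node of the tree. One `Split` per point suffices. We split the cell if the point joins an existing cell. Otherwise we split its block, or the root if the block is new.

**Fact 3.** *If $\rho=1$ and guests are attached only to neighbors, then any tree in which every block is a node has dendrogram purity 1.*

*Proof.* The graph is a disjoint union of cliques, which are the true clusters. Two points have the same label exactly when they are in the same clique, and every cell lies within a clique. Hence the blocks are the true clusters. ∎

When $\rho<1$, the purity comes from the cells. For a host $z$, let $\mathrm{gain}(z)$ be the total purity of the pairs of $C^\star(z)$ that lie in the final cell of $z$. For a guest, let $\mathrm{gain}(z)=0$. Cells are disjoint, so
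$$
|\mathcal P^\star|\cdot\mathrm{DP}(\mathcal T)\ge\sum_z\mathrm{gain}(z).\tag{1}
$$
The next fact applies to both of our online algorithms.

**Fact 4.** *Let $\Delta,m\ge1$ be integers. Let $z$ be a point that never has more than $m$ guests, and let $S\subseteq C^\star(z)\setminus\{z\}$. Suppose that each $x\in S$ has a set $\Gamma_x\ni z$ of at most $\Delta$ neighbors with the following property: $x$ finishes in the cell of $z$ whenever $x$ is a guest, $w_z\le1/(\Delta+1)$, and $z$ has the lowest rank in $\Gamma_x$. Then*
$$\mathbb E\,\mathrm{gain}(z)\ge\frac{|S|^3}{120\,\Delta m}.$$

*Proof.* Let $Y\le m$ count the points of $S$ in the final cell of $z$. The cell also contains $z$, so Fact 1 gives
$$
\mathrm{gain}(z)\ge\frac{Y(Y+1)(Y+2)}{3(m+1)}\ge\frac{Y^3}{3m}.
$$
Condition on $w_z=w\le1/(\Delta+1)$, which makes $z$ a host. Each $x\in S$ then finishes in the cell with probability at least $\frac12(1-\Delta w)$. By Jensen's inequality,
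$$
\mathbb E Y^3\ge\frac{|S|^3}{8}\int_0^{1/(\Delta+1)}(1-\Delta w)^3\,dw
=\frac{|S|^3}{8}\cdot\frac{1-(\Delta+1)^{-4}}{4\Delta}\ge\frac{|S|^3}{40\Delta}.\qquad∎
$$

**Theorem 1.** *For every dataset, ground truth and arrival order, the greedy algorithm performs no rotations and satisfies $\mathbb E\,\mathrm{DP}\ge p^2r^2/3840$.*

*Proof.* Let $\sigma(x)=|C^\star(x)|-1$, so that $\sum_x\sigma(x)=2|\mathcal P^\star|$. Call $x$ *crowded* if $\deg^-(x)>2\sigma(x)/p$. The number of pairs in $H$ whose later point is crowded is at most
$$\sum_{x\text{ crowded}}\sigma(x)\le \frac p2\sum_x\deg^-(x)=\frac{|H|}2.$$

Let $S_z$ be the set of later, uncrowded neighbors of $z$ in $C^\star(z)$. Then $\sum_z|S_z|\ge|H|/2$. For each nonempty $S_z$, apply Fact 4 with $\Delta=\lfloor2\sigma(z)/p\rfloor$, with $m=\deg^+(z)$, and with $\Gamma_x$ the set of earlier neighbors of $x$. Summing over these $z$ and using Hölder's inequality,
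$$
\sum_z\mathbb E\,\mathrm{gain}(z)\ge\frac p{240}\sum_z\frac{|S_z|^3}{\sigma(z)\deg^+(z)}
\ge\frac p{240}\cdot\frac{(|H|/2)^3}{2|\mathcal P^\star|\,|E|}.
$$
Now apply (1). ∎

### 3.3 Rank-Based Transfers

The greedy algorithm cannot use a point that reveals a cluster after its other members have been placed. We address this with one more step.

> **Transfer.** When a host $z$ arrives with $w_z\le1/(\deg^-(z)+1)$, it takes over every earlier neighboring guest that is unattached or is attached to a host of higher rank.

Labels do not change. The next section shows how to restore the cells and blocks as nodes using rotations.

**Theorem 2.** *For every dataset, ground truth and arrival order, the greedy algorithm with transfers satisfies $\mathbb E\,\mathrm{DP}\ge p^2r/480$.*

*Proof.* Let $S_z$ be the set of neighbors $x$ of $z$ in $C^\star(z)$ with $\deg(x)\le\deg(z)$. Every pair in $H$ is counted at least once, so $\sum_z|S_z|\ge|H|$.

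Take $\Delta=m=\deg(z)$, and let $\Gamma_x$ contain all neighbors of $x$. Suppose that $x\in S_z$ is a guest, $w_z\le1/(\Delta+1)$, and $z$ has the lowest rank in $\Gamma_x$. If $x$ arrives after $z$, it attaches to $z$. If it arrives before $z$, it is transferred to $z$. In both cases no later host takes it away.

Fact 4 therefore applies. Summing over nonempty $S_z$ and using Hölder's inequality,
$$
\sum_z\mathbb E\,\mathrm{gain}(z)\ge\frac1{120}\sum_z\frac{|S_z|^3}{\deg(z)^2}\ge\frac{|H|^3}{120\,(2|E|)^2}.
$$
Now apply (1). ∎

## 4 Scaling

The analysis does not depend on how the points of a cell, the cells of a block, or the blocks themselves are arranged. We use this freedom to keep the tree shallow.

**Fact 5.** *The greedy algorithm with transfers can be implemented with depth $O(\log N)$ and $O(\log N)$ expected rotations per arrival.*

*Proof.* Store the points of each cell at the leaves of an AVL tree [1]. Do the same for the cells of each block, and for the nonempty blocks. Stacking these three tiers gives depth $O(\log N)$.

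Inserting or deleting a leaf of an AVL tree requires $O(\log N)$ rebalancing rotations. Each of these is a `Rotate`, and none destroys a cell or a block.

To transfer a guest $x$, note that swapping $x$ with its aunt raises $x$ by one level and leaves the restriction of the tree to the other points unchanged. The inverse move is also a `Rotate`. So we can raise $x$ until it is a child of the root and rebalance the rest of the tree, deleting any cell or block that has become empty. We then lower $x$ into its new cell and rebalance that cell. This takes $O(\log N)$ rotations.

Finally, the expected number of guests transferred when $z$ arrives is at most $\deg^-(z)/(\deg^-(z)+1)<1$. ∎

The same moves simulate an arbitrary `Split` by a split at a leaf and $O(\log N)$ rotations. Fact 5 thus also holds when, as in PERCH, only leaves may be split.

## 5 ROOST

We call the full algorithm ROOST, for Rank-Ordered Online SubTrees.

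> **Algorithm 1.** `Insert`$(x,\mathcal T)$
>
> 1. Draw $w_x$ and assign the label of $x$.
> 2. If $x$ is a guest with a neighboring host, add $x$ to the cell of the lowest-ranked such host. Otherwise create the cell $\{x\}$. Rebalance.
> 3. If $x$ is a host and $w_x\le1/(\deg^-(x)+1)$, perform its transfers by rotations.

By Theorem 2 and Facts 3 and 5, ROOST uses $O(\log N)$ expected rotations per point, has purity 1 when $\rho=1$, and always satisfies
$$\mathbb E\,\mathrm{DP}\ge\frac{p^2r}{480}\ge\frac{\rho^3}{960}.$$
By Theorem 1, the greedy algorithm satisfies $\mathbb E\,\mathrm{DP}\ge\rho^4/3840$. We have not optimized the constants.

## 6 Lower Bounds

We now show that neither exponent can be improved and that the threshold cannot be dispensed with. Each proof uses a random instance. By averaging, every randomized algorithm then does at least as badly on some fixed instance. Taking $p=r=\rho$ in Theorems 3 and 4 gives the purity bounds in the introduction.

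### 6.1 Arbitrary Cluster Trees

**Theorem 3.** *Let $0<r\le p\le10^{-3}$. There are arbitrarily large datasets in $\mathbb R^d$, with $d=O(\log(1/p))$, each with a threshold and a random ground truth, such that:*

1. *the threshold always has precision at least $p$ and recall at least $r$; and*
2. *every cluster tree satisfies $\mathbb E\,\mathrm{DP}=O\big(p^2r\log^{5/2}(1/p)\big)$.*

The data is a grid in which the true clusters are hidden as random balls. We use the sharp form of Young's convolution inequality, due to Beckner [6] and Brascamp and Lieb [7]. For $f,g\in L^{3/2}(\mathbb R^d)$, it states that
$$
\|f*g\|_3\le(3/4)^{d/2}\,\|f\|_{3/2}\,\|g\|_{3/2}.\tag{2}
$$
The same quantity $(3/4)^{d/2}$ governs the chance that two random points of a unit ball are within distance 1. This coincidence makes the exponent exact.

*Proof.* Let $\theta_d=(3/4)^{d/2}/(3\sqrt d)$. Choose the largest $d$ with $\theta_d\ge64p$ and write $\theta=\theta_d$. Then $2\le d=O(\log(1/p))$ and $\theta\le2\theta_{d+1}<128p$. Put
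$$\gamma=2(3/4)^{3d/2}=O(p^3d^{3/2}),$$
and note that $\gamma<1$. For a large integer $R$, let $B=\{x\in\mathbb Z^d:\|x\|\le R\}$ and $s=|B|$. The threshold is $\tau=R$.

*Step 1: at least a $\theta$ fraction of the pairs in $B$ are neighbors.* Let $\omega_d$ be the volume of the unit ball. Two unit balls whose centers are at distance 1 share a double cone with base radius $\sqrt3/2$ and total height 1. Its volume is $\omega_{d-1}(3/4)^{(d-1)/2}/d$, and balls with closer centers overlap more.

Since $\omega_{d-1}/\omega_d\ge\sqrt{d/(2\pi)}$, two uniform points of the unit ball are within distance 1 with probability at least $(3/4)^{(d-1)/2}/\sqrt{2\pi d}>\theta$. The claim follows for large $R$.

*Step 2: every finite $A\subset\mathbb Z^d$ satisfies*
$$
\sum_{c\in\mathbb Z^d}|A\cap(c+B)|^3\le\min\{|A|^3s,\ |A|s^3,\ \gamma|A|^2s^2\}.\tag{3}
$$
The intersection sizes sum to $|A|s$, and each is at most $\min\{|A|,s\}$. This gives the first two bounds.

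For the third, let $Q=[-\frac12,\frac12)^d$. Let $f$ be the indicator of $A+Q$, and let $g$ be the indicator of the Euclidean ball of radius $R+\sqrt d$. For every $y\in c+Q$ we have $(f*g)(y)\ge|A\cap(c+B)|$. For large $R$ we also have $(\int g)^2\le2s^2$. Cubing (2) gives the bound.

*Step 3: the instance.* For a large integer $M$, let
$$X_0=\{1-R,\dots,M+R\}^d,\qquad K=\lfloor M^d/(8s)\rfloor,\qquad \Pi=K\binom s2.$$
We may assume $|X_0|\le2M^d$ and $M^d\le16Ks$.

Draw $c_1,\dots,c_K$ independently and uniformly from $\{1,\dots,M\}^d$. The cluster $C_i$ consists of the points of $c_i+B$ that lie in no other $c_j+B$. The remaining points of $X_0$ are singletons.

A given pair in $c_i+B$ meets another ball with probability at most $2Ks/M^d\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the neighboring pairs of the $K$ balls survive. We condition on this event, so that $|H|\ge\theta\Pi/2$. Also $|E|\le|X_0|(s-1)/2\le32\Pi$. Hence the precision is at least $\theta/64\ge p$.

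Let $n=\lceil\Pi p/r\rceil$. Add $2n$ further points that have no neighbors, and divide them uniformly at random into $n$ true clusters of size two. Then
$$\Pi p/r\le|\mathcal P^\star|\le3\Pi p/r,$$
so the recall is at least $\theta r/(6p)\ge r$.

*Step 4: the purity.* Fix a tree $\mathcal T$ and let $\mathcal T_0$ be its restriction to $X_0$. We have $W(\mathcal T,C_i)\le W(\mathcal T_0,c_i+B)$, and the conditioning at most doubles nonnegative expectations. Fact 2 and (3) give
$$
\mathbb E\sum_iW(\mathcal T,C_i)\le\frac{2K}{M^d}\,|X_0|\,s^2\sum_a\min\left\{\frac as,\frac sa,\gamma\right\}.
$$
The sum over powers of two is at most $\gamma(2\log_2(1/\gamma)+5)=O(\gamma d)$. The right side is therefore $O(\Pi\gamma d)$. After division by $|\mathcal P^\star|$, it is $O(p^2rd^{5/2})$.

It remains to bound the added pairs. Fix an added point and order the other $2n-1$ added points by the size of their least common ancestor with it. The $j$-th of these ancestors has size at least $j+1$. The expected purity of an added pair is thus at most $2\ln(2n)/(2n-1)$, which tends to zero as $M\to\infty$. ∎

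### 6.2 Robustness to Arrival Order

We next show that the greedy algorithm is optimal, up to a constant factor, among algorithms that rotate $o(\log N)$ times per point.

We use a result of Li, Tromp and Zhang [14], based on the method of Sleator, Tarjan and Thurston [18]. There is an absolute constant $c_0$ such that at most $2^{c_0(n+t)}$ binary trees on $n$ labeled leaves are within $t$ nearest neighbor interchanges of a given tree. This applies to rotations, because a `Rotate` is such an interchange once an extra leaf is attached to the root.

**Theorem 4.** *Let $0<p\le1$ and $0<r\le1/3$. There is a $\delta=\delta(p,r)>0$ such that the following holds for infinitely many $N$. Suppose that an online algorithm performs at most $\delta N\log_2N$ expected rotations on every input of $N$ points. Then there is an input in $\mathbb R^N$, with a ground truth and a given threshold of precision at least $p$ and recall at least $r$, on which $\mathbb E\,\mathrm{DP}=O(p^2r^2)$. The hidden constant is absolute.*

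In the construction, most points arrive before there is any evidence about their clusters, and sorting them afterwards takes too many rotations. The remaining points supply the evidence but are themselves ambiguous.

*Proof.* Let $q=\lfloor1/p\rfloor$ and $\eta=p^2r^2$. Let $D$ be a prime that tends to infinity while $p$ and $r$ stay fixed.

*Step 1: the instance.* In the plane $\mathbb F_D^2$, take all lines in $q$ fixed directions. Call them $L_1,\dots,L_K$, where $K=qD$. Let $s=\lceil D/(qr)\rceil$ and $n=Ks$.

First, $n$ *early* points arrive. They are standard basis vectors $e_z$, secretly divided uniformly at random into groups $G_1,\dots,G_K$ of size $s$.

Then one *late* point arrives for each $y\in\mathbb F_D^2$. With $\lambda=1/(qs)$ and a new basis vector $e_y$, this point is
$$e_y+\lambda\sum_{i:\,y\in L_i}\ \sum_{z\in G_i}e_z .$$
In total, $N=n+D^2\le2n$.

A late point has squared distance $2-\lambda$ from the members of its $q$ groups. All other squared distances are at least 2. We set $\tau=\sqrt{2-\lambda}$.

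Each late point independently and secretly chooses one of its $q$ lines uniformly. The true cluster $C_i$ consists of $G_i$ and the set $C_i'$ of late points that chose $L_i$. The precision is $1/q\ge p$.

By Hoeffding's inequality, with probability tending to 1, every $|C'_i|$ is at most $D/q+D^{2/3}$. We will condition on this event. It gives $|C_i|\le(1+r+o(1))s\le2s$. Since $|H|=D^2s=(1-o(1))Krs^2$, the recall is then at least
$$(1-o(1))\frac{2r}{(1+r)^2}\ge r.$$
Also $|\mathcal P^\star|\ge ns/4$. Steps 2 and 3 are carried out before conditioning, which changes their bounds by a factor of at most two.

*Step 2: the late points earn little by themselves.* Let $\mathcal T$ be the final tree and $\mathcal T'$ its restriction to the late points. Both are independent of the late points' choices.

For a set $A$ of late points, let $\ell_i=|A\cap L_i|$. Two points lie on only one line, so
$$\sum_i\ell_i(\ell_i-1)\le|A|^2.$$
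Over all $D+1$ directions, the squared intersection sizes sum to $|A|^2+D|A|$. Each unused direction contributes at least $|A|^2/D$, by Cauchy–Schwarz. Hence also
$$\sum_i\ell_i^2\le D|A|+q|A|^2/D.$$

The count $k=|A\cap C_i'|$ is binomial with parameters $\ell_i$ and $1/q$, so
$$\mathbb E[k^3-k]=\ell_i(\ell_i-1)(\ell_i-2+3q)/q^3.$$
Applying Fact 2 to $\mathcal T'$ gives, for large $D$,
$$
\mathbb E\sum_iW(\mathcal T',C_i')\le\frac{D^2}{q^3}\sum_a\big(\min\{a,D\}+3q\big)\min\left\{1,\frac Da+\frac qD\right\}=O\!\left(\frac{D^3}{q^3}\right)=O(\eta ns).\tag{4}
$$
Here the sum over $a$ is $O(D+q\log D)$. The last step uses $ns\ge D^3/(qr^2)$ and $q\ge1/(2p)$.

*Step 3: the early points stay scattered.* Let $\mathcal A$ consist of the maximal nodes of $\mathcal T$ of size at most $2s/\eta$. For $A\in\mathcal A$, call $(A,i)$ *heavy* if $|A\cap G_i|>\eta^2s$. We claim that, with probability at least $1-2\eta$, fewer than $\eta K$ pairs $(A,i)$ are heavy.

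Set $\delta=\eta^4/(12c_0)$ and $t=\delta N\log_2N/\eta$. By Markov's inequality, there are more than $t$ rotations with probability at most $\eta$.

Now fix the algorithm's random bits. The tree at the end of the early phase is then fixed and does not depend on the groups. A later `Split` does not change the restriction of the tree to the early points. A later `Rotate` changes it by at most one rotation. So, if there are at most $t$ rotations, the final restriction lies in a fixed family of at most $2^{c_0(n+t)}$ trees.

The partition that $\mathcal A$ induces on the early points is a set of nodes of that restriction. It therefore lies in a fixed family of at most $2^{c_0(n+t)+2n}$ partitions whose parts have size at most $2s/\eta$.

Fix one such partition. Each part is heavy with at most $2/\eta^3$ indices. If there are at least $\eta K$ heavy pairs, then there is a *witness* consisting of:

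- a list of $\lceil\eta K\rceil$ pairs $(A,i)$, with at most $2/\eta^3$ for each part;
- a set $Z$ of $\lceil\eta^3n\rceil$ early points; and
- for each $z\in Z$, an index $i$ listed with the part of $z$, such that $z\in G_i$.

The number of candidate witnesses is at most $(nK)^K2^n(2/\eta^3)^n=2^{O_\eta(n)}$, because $K\log(nK)=o(n)$. A fixed candidate names all of its groups correctly with probability at most
$$\big(s/(n-|Z|)\big)^{|Z|}\le(2/K)^{\eta^3n}.$$
A union bound over partitions and candidates gives probability at most $2^{c_0t+O_\eta(n)}K^{-\eta^3n}$.

For large $D$ we have $\log_2K\ge\frac13\log_2N$. Hence $\eta^3n\log_2K\ge\frac16\eta^3N\log_2N=2c_0t$, and the bound tends to zero. This proves the claim.

*Step 4: the purity.* Suppose that fewer than $\eta K$ pairs are heavy. Consider a true pair in $C_i$ with least common ancestor $v$. If $|v|>2s/\eta$, its purity is at most $\eta$. Otherwise $v$ lies in some $A\in\mathcal A$, and one of the following cases applies.

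1. $|v|\le\eta s$. There are at most $\eta sN/2\le\eta ns$ such true pairs.
2. $(A,i)$ is heavy. There are at most $\eta K\cdot2s^2=2\eta ns$ such true pairs.
3. $(A,i)$ is not heavy and the pair contains an early point. There are at most $\eta^2sN\le2\eta^2ns$ such true pairs.
4. $(A,i)$ is not heavy, both points are late, and $|v|>\eta s$. Then $G_i$ makes up at most an $\eta$ fraction of $v$. So the purity is at most $\eta$ plus the pair's term in $W(\mathcal T',C_i')$.

Adding these contributions, (4), and the failure probability of Step 3 gives $\mathbb E\,\mathrm{DP}=O(\eta)$. ∎

### 6.3 An Unknown Threshold

An offline algorithm can guess the threshold. Choose $j$ uniformly from $\{0,\dots,\lceil2\log_2N\rceil\}$ and run ROOST on the graph of the $\min\{2^j,\binom N2\}$ closest pairs. For any threshold, one of these graphs contains $E$ and has at most $2|E|$ edges. The expected purity is therefore $\Omega(p^2r/\log N)$. The dependence on $N$ is nearly optimal.

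**Theorem 5.** *For every $L\ge2$, there is a Euclidean dataset of size $N$, where $L=\Theta(\log N/\log\log N)$, with ground truths $\mathcal C_1,\dots,\mathcal C_L$ such that:*

1. *each $\mathcal C_j$ has a threshold with recall 1 and precision at least $1-1/(4L^3)$; and*
2. *for every tree, the average purity over the $L$ ground truths is at most $4/L$.*

*Proof.* Let $b$ be the power of two in $[4L^3,8L^3)$, and let $s_j=b^j$. The points are those of the affine plane over the field with $b^L$ elements, so $N=b^{2L}$. Choose $L$ directions. Form $\mathcal C_j$ by cutting each line in direction $j$ into sets of size $s_j$. Clusters from different ground truths share at most one point.

Represent the points by unit vectors. True pairs of $\mathcal C_j$ have inner product $\epsilon/j$, and all remaining pairs have inner product 0. This Gram matrix is positive definite for small $\epsilon>0$. Some threshold selects exactly the true pairs of $\mathcal C_1,\dots,\mathcal C_j$. For $\mathcal C_j$, it has recall 1 and precision
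$$\frac{s_j-1}{\sum_{i\le j}(s_i-1)}\ge1-\frac1b.$$

Fix a tree. Call $x$ *$j$-committed* if its part in $\mathcal A_{Ls_j}$ contains at least $s_j/L$ points of its cluster in $\mathcal C_j$. Let $m_j$ be the number of such points.

A point that is not $j$-committed has at most a $1/L$ fraction of its partners in its own part. Its pairs with the other partners have purity at most $1/L$. Since all clusters of $\mathcal C_j$ have the same size, the dendrogram purity for $\mathcal C_j$ is at most $m_j/N+2/L$.

Take $A\in\mathcal A_{Ls_j}$ and $C\in\mathcal C_j$ with $|A\cap C|\ge s_j/L$. For $i<j$, the points of $A\cap C$ lie in distinct clusters of $\mathcal C_i$. Each one that is $i$-committed has at least $s_i/L$ points of that cluster inside $A$. So at most $L^2s_j/s_i$ of them are $i$-committed. The sum over $i<j$ is at most $2L^2s_j/b\le|A\cap C|/2$.

Thus at least half of the $j$-committed points are committed at no smaller index. It follows that $\sum_jm_j\le2N$, so the $L$ purities sum to at most 4. ∎

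## 7 Flat Clustering

Kobren et al. also evaluate flat clusterings. If $\widehat{\mathcal P}$ is the set of pairs that a partition puts together, its *pairwise F1* is
$$F=\frac{2|\widehat{\mathcal P}\cap\mathcal P^\star|}{|\widehat{\mathcal P}|+|\mathcal P^\star|}.$$
For this measure the optimal exponent is two.

**Theorem 6.** *Given a threshold with F1 score $\rho$, a randomized offline algorithm finds a partition with $\mathbb EF=\Omega(\rho^2)$. Conversely, for every $\rho\le1/4$, there is a Euclidean dataset with a threshold and a random ground truth such that the threshold always has F1 score at least $\rho$, and every partition has $\mathbb EF=O(\rho^2)$.*

*Proof. The algorithm.* Let $m=|E|$ and $\kappa(z)=\min\{\deg(z),\sqrt m\}$. Each point becomes a host or a guest by a fair coin. A host $z$ that has neighbors becomes *active* with probability $\deg(z)/(6\kappa(z)^2)$.

An active $z$ *invites* each neighbor $x$ with $\deg(x)\le\deg(z)$ independently with probability $\kappa(z)/\deg(z)$. A guest with exactly one invitation joins the cluster of the inviting host. Every other point starts its own cluster.

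A point $z$ invites a given eligible neighbor with overall probability $1/(12\kappa(z))$. At most $2\sqrt m$ points have degree above $\sqrt m$. Treating these separately from the rest, each point receives at most $(2+1)/12=1/4$ invitations in expectation.

Take $S_z$ as in Theorem 2. For $(x,y)\in S_z^2$, with $x=y$ allowed, let $\mathcal E_{zxy}$ be the event that both $x$ and $y$ join $z$. Then
$$
\Pr[\mathcal E_{zxy}]\ge\frac{\deg(z)}{12\kappa(z)^2}\cdot\frac{\kappa(z)^2}{\deg(z)^2}\cdot\frac14\cdot\frac12=\frac1{96\deg(z)}.
$$
The factor $\frac14$ is for $x$ and $y$ being guests, and the factor $\frac12$ is for their receiving no other invitation. If $Y$ points of $S_z$ join $z$, its cluster contains at least $Y^2/2$ true pairs. So the number of events that occur is at most $2|\widehat{\mathcal P}\cap\mathcal P^\star|$.

Let $I_u$ count the invitations sent by $u$. Then $|\widehat{\mathcal P}|\le\sum_uI_u^2$ and $\mathbb EI_u^2\le\deg(u)/6$. The event $\mathcal E_{zxy}$ constrains the random choices of each point separately:

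- The guests $x$ and $y$ send no invitations.
- Any other $u\ne z$ is conditioned on an event of probability at least $1/2$, so its conditional second moment is at most $\deg(u)/3$.
- The count $I_z$ is at most 2 plus a binomial variable of mean at most $\kappa(z)$, so its conditional second moment is at most $10\kappa(z)^2\le10m$.

Hence $\mathbb E[\,|\widehat{\mathcal P}|\mid\mathcal E_{zxy}]\le11m$. By Jensen's inequality and Cauchy–Schwarz,
$$
\mathbb EF\ge\sum_{z,x,y}\frac{\Pr[\mathcal E_{zxy}]}{11m+|\mathcal P^\star|}
\ge\frac{|H|^2}{192\,m\,(11m+|\mathcal P^\star|)}=\Omega(p\rho)=\Omega(\rho^2).
$$

*The lower bound.* Choose an odd prime $q=\Theta(1/\rho)$ with $q+1\le1/\rho$. The points are the $N=q^6$ symmetric $3\times3$ matrices over $\mathbb F_q$. Two are neighbors if their difference has rank one. A perturbed identity Gram matrix realizes this graph in Euclidean space, as in Theorem 5.

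Choose a uniformly random two-dimensional subspace $U\subset\mathbb F_q^3$. Let $V_U$ be the space of symmetric matrices whose columns lie in $U$. It has $q^3$ elements and is spanned by the matrices $vv^\top$ with $v\in U$. The true clusters are the cosets of $V_U$.

There are $q^3-1$ symmetric matrices of rank one, and $q^2-1$ of them lie in $V_U$. So precision and recall both equal $(q^2-1)/(q^3-1)\ge1/(q+1)\ge\rho$.

The matrix $J(x,y)=\Pr[x-y\in V_U]$ is diagonalized by the characters $x\mapsto\exp(2\pi i\operatorname{tr}(\Xi x)/q)$, where $\Xi$ is symmetric. The corresponding eigenvalue is $q^3$ times the probability that $v^\top\Xi v$ vanishes on $U$.

A nonzero quadratic form vanishes on at most two of the $q^2+q+1$ subspaces, since each one gives a linear factor. The eigenvalue is therefore $q^3$ on constants and at most $2q$ otherwise. For any partition with parts $A$,
$$
2\,\mathbb E|\widehat{\mathcal P}\cap\mathcal P^\star|\le\sum_A\mathbf 1_A^\top J\mathbf 1_A\le\sum_A\left(\frac{|A|^2}{q^3}+2q|A|\right)\le\frac{2|\widehat{\mathcal P}|}{q^3}+3qN.
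$$
Since $|\mathcal P^\star|=N(q^3-1)/2$, we get $\mathbb EF=O(q^{-2})$. ∎

## 8 Related Work

The closest work is PERCH [13] and its successor GRINCH [17]. Both guarantee perfect purity under an exact separation condition and need no threshold. GRINCH adds non-local *grafts*, motivated by examples on which its rotation rule fails. Theorem 4 gives a quantitative separation that holds for every rotation rule. The guarantee of Theorem 2 needs fewer than one leaf graft per point in expectation but, for fixed small $\rho$, needs $\Omega(\log N)$ rotations per point. Menon et al. [16] analyze online trees under the Moseley–Wang objective, with a different separation assumption.

Balcan, Blum and Vempala [3] initiated the study of which properties of a similarity suffice to recover a ground truth as a pruning of a tree, or from a list of clusterings. Balcan, Liang and Gupta [4] give hierarchical algorithms that tolerate noise when clusters are large relative to the amount of noise. These results aim at nearly exact recovery. Ours cover the regime in which most neighbors may be wrong and such recovery is impossible.

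Assigning points to neighbors of low random rank is a familiar device. It appears in min-wise hashing [8], in the partitions of Călinescu, Karloff and Rabani [9], and in the Pivot algorithm [2] for correlation clustering [5]. Online correlation clustering has been studied both without the ability to split clusters [15] and with logarithmic recourse [10].

A constant-factor approximation for minimizing disagreements already gives pairwise F1 $1-O(1-\rho)$, which is better than our bound when $\rho$ is close to 1. That objective stops being informative once recall is below $1/2$, because the partition into singletons then has fewer disagreements than the ground truth.

Our contribution is the analysis of the purity and F1 of rank-based rules at all values of $\rho$, together with the matching lower bounds. The clique identity [11], the sharp Young inequality [6, 7] and the count of nearby trees [14, 18] are taken from earlier work.

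## 9 Conclusion

Given a threshold with small pairwise F1 score $\rho$, the best worst-case dendrogram purity is $\rho^3$ up to a factor polylogarithmic in $1/\rho$. ROOST achieves this online with $O(\log N)$ expected rotations per point. With asymptotically fewer rotations, the best guarantee falls to $\Theta(\rho^4)$. Rotations are thus provably useful far outside the separable setting for which PERCH introduced them.

Two gaps remain. We do not know whether the logarithmic factor in Theorem 3 can be removed, or whether the bound $p^2r$ can be improved when recall is much larger than precision.
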